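# Balanced Representation across Many Schools: A Complexity Dichotomy and a Sharp 1/k Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced representation asks a school to admit each group of applicants at a comparable rate. Sun and Yokoo achieve it for a single school, but their choice function is not substitutable. We study markets with many schools and a fixed number $k$ of groups, where matchings must be non-wasteful, maximally diverse, and respect priorities within groups. A *policy* combines ranked quotas with group entitlements that depend on the applicant pool. Entitlements are assumed feasible, Lipschitz, efficiently computable, and non-increasing in the numbers of applicants from other groups.

We prove a dichotomy. If a policy satisfies an explicit condition, *robustness*, it can be met exactly in polynomial time, even when no substitutable choice function meets it. Otherwise, for a sufficiently small constant error, no strategyproof mechanism meets it approximately. Moreover, under a mild inclusiveness assumption, meeting it approximately is PPAD-complete in large markets, where approximate solutions always exist. For balanced representation the threshold is exactly $1/k$. A group-strategyproof polynomial-time mechanism guarantees a $1/k$ fraction of the max-min selection ratio at every school, up to rounding. Any larger constant fraction is PPAD-hard and incompatible with strategyproofness.

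## 1 Introduction

Reserve systems protect types of students, such as girls or low-income applicants, but they can meet every quota while shutting out some combination of types. Sun and Yokoo [2025] respond with *balanced representation*: among the maximally diverse classes, a school should choose one that maximizes the smallest selection ratio of any group. They compute such a class for one school. They also show that their choice function is not substitutable, so the standard theory of deferred acceptance does not apply to it.

This leaves the market-level question open. With several schools, the applicants to one school include students rejected by others. A selection ratio therefore has a denominator that depends on the matching being computed. A failure of substitutability does not tell us whether this circularity can be resolved. A clearinghouse might use another algorithm, or settle for four-fifths of the optimal ratio, which leaves it great freedom in choosing each class.

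We determine when this freedom helps, for balanced representation and for a broad class of other guarantees that depend on the applicant pool. Our contributions are as follows.

First, we prove a complexity dichotomy for the policies of Definition 2 (Theorem 1). A policy is *robust* if every pool admits a class that would remain acceptable were any one group with rejected members to send more applicants. Robust policies can be met exactly in polynomial time. Every other inclusive policy is PPAD-complete to meet within a small constant fraction of each school's capacity. Hardness holds with one priority order and preference lists of length three.

Second, we show that the tractable side is strictly larger than the substitutable one. Some robust policies are met by no non-wasteful substitutable choice function (Example 2).

Third, we show that no strategyproof mechanism, even a randomized one, approximately meets a non-robust policy (Theorem 2). For a natural subclass of policies, robustness is equivalent to implementability by fixed reserves (Theorem 3).

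Fourth, we find the exact threshold for balanced representation (Theorem 4). Feeding proposals to the Sun–Yokoo choice function one at a time is group strategyproof and achieves a $1/k$ fraction of the max-min ratio, for arbitrary ranked quotas. No strategyproof mechanism guarantees a larger constant fraction, and no polynomial-time algorithm does unless PPAD is solvable in polynomial time.

## 2 Related Work

Fixed reserves were studied by Hafalir et al. [2013] and Ehlers et al. [2014], and overlapping and ranked reserves by Sönmez and Yenmez [2022] and Aziz and Sun [2021]. Kojima et al. [2018] and Echenique et al. [2026] give general conditions under which a distributional objective yields a well-behaved choice function. The proof of Theorem 4(a) is in this tradition. Like Doğan et al. [2025], we apply school-level axioms to the students who weakly prefer a school to their assignment.

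Hatfield and Milgrom [2005] and Hatfield et al. [2021] show that forms of substitutability are necessary for stable and strategyproof matching. Their results concern given choice functions, whereas our policies only impose lower bounds. Che et al. [2019] use fixed points to obtain stability in large markets with complementarities. Nguyen and Vohra [2019] round fractional solutions to meet proportionality constraints with fixed shares. Lemma 2 combines these two methods and serves to make our search problem total.

Chen et al. [2020] prove that deciding whether a stable matching exists under diversity constraints is hard. Csáji [2026] proves that near-feasible stable matching with couples is PPAD-hard, using the Pure-Circuit problem of Deligkas et al. [2022] and blocks of identical students. We use both devices. Simulating monotone gates by schools goes back to Mayr and Subramanian [1992].

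Our main obstacle is that a barely non-robust policy does not force any prescribed group to lose seats, so it gives no direct negation gate. We run several copies of the circuit and index schools by tuples of gates. The tuples were suggested by the combinatorial gap theorem of Barto and Kozik [2022]. Decoding one of several copies also appears in Anagnostides et al. [2026].

## 3 Model

We fix a set of types and $k\ge2$ *groups*, numbered $1,\dots,k$, each of which is a combination of types. An instance has a set $S$ of students and $m$ schools. Each student belongs to one group and has a strict list of acceptable schools. Let $S_u$ be the set of students in group $u$. Each school $c$ has a capacity $q_c$ and a strict priority order over $S$.

A matching $\mu$ assigns each student to a listed school or leaves her unmatched, respecting capacities. The *pool* of $c$ consists of the students who list $c$ and weakly prefer it to their assignment. Pool members who are not assigned to $c$ are *rejected* by $c$. The vectors $n_c,x_c\in\mathbb Z_+^k$ count the pool and the admitted class by group. We write $|x|=\sum_u x_u$ and $e_u$ for a unit vector, and drop the subscript $c$ when it is clear.

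Ranked quotas are given as rational shares of capacity. A school of capacity $q$ has $q\eta_t^j$ seats of type $t$ and rank $j$, and we assume these numbers are integers. A general type $t_0$, held by everyone, has share $1$ at the last rank $r$. If there are no other seats, we say that there are *no ranked quotas*.

## 4 Graph Structure

We use a condensed form of the flow network of Sun and Yokoo. For a pool $\nu\in\mathbb R_+^k$, measured in units of capacity, the network has the following arcs:

- a *group arc* of capacity $\nu_u$ from the source to each group $u$;
- an uncapacitated arc from each group to each of its types, including $t_0$;
- an arc of capacity $\eta_t^j$ and cost $j$ from type $t$ to a node $Q$, for each rank $j$;
- a return arc of capacity $1$ and cost $-(r+1)$ from $Q$ to the source.

All other costs are zero. Let $B(\nu)$ be the set of vectors of flows on the group arcs in minimum-cost circulations. Every $x\in B(\nu)$ satisfies $x\le\nu$ and $|x|=\min(1,|\nu|)$. With no ranked quotas, $B(\nu)$ consists of all such nonnegative vectors.

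For an integer pool $n$, let $B_q(n)$ be the set of integer vectors in $qB(n/q)$. These are the group counts of the non-wasteful, maximally diverse classes [Sun and Yokoo 2025, Theorem 1].

We use standard facts about flows [Schrijver 1986]. Integer bounds give integer optima. A circulation is optimal exactly when its residual graph has no negative cycle. The difference of two integer circulations decomposes into unit simple cycles that agree with it in sign.

We also use the *sensitivity theorem* [Schrijver 1986, Theorem 10.5]. If two solvable linear programs differ only in their right-hand sides, then each optimum of one is near an optimum of the other. The distance is at most the difference of the right-hand sides times a constant that depends only on the constraint matrix.

**Lemma 1.** *Let $x,y\in B_q(n)$.*

1. *Some $z\in B_q(n+e_v)$ satisfies $z\le x+e_v$. If $x_v<n_v$, then $x\in B_q(n+e_v)$.*
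2. *The vector $y-x$ is a sum of vectors $e_u-e_v$, each with $x_u<y_u$, $x_v>y_v$ and $x+e_u-e_v\in B_q(n)$.*

*Proof.* (1) If $x_v<n_v$, raising the capacity $n_v$ creates no new residual arc. Otherwise, decompose the difference between a new integer optimum and the old one into cycles. At most one cycle increases the flow on the group arc of $v$. The others lie in the old residual graph and have nonnegative cost. Adding only the exceptional cycle, if there is one, therefore gives a new optimum. This cycle visits the source once, so it increases no other group.

(2) Decompose the difference of the two optima. The cycles have nonnegative costs that sum to zero, so each has cost zero. None uses the return arc, because $|x|=|y|$. Hence each cycle through the source contributes a vector $e_u-e_v$ as stated. ∎

## 5 Desirable Properties of a Matching

**Definition 1 (Admissibility).** A matching is *admissible* if, at every school $c$, we have $x_c\in B_{q_c}(n_c)$ and the admitted members of each group are its highest-priority members in the pool.

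Admissibility imposes no priority requirement across groups, so our negative results also apply to stronger notions of fairness.

**Definition 2 (Policy).** A *policy* consists of ranked quotas $\eta$ and an entitlement function $f:\mathbb R_+^k\to\mathbb R_+^k$ with the following properties.

- *Validity:* for every $\nu$, some $x\in B(\nu)$ satisfies $x\ge f(\nu)$.
- *Population monotonicity:* $f_u(\nu)$ is non-increasing in $\nu_v$ for $v\ne u$.
- *Regularity:* $f$ is Lipschitz and maps rational vectors to rational vectors in polynomial time.

A policy is *inclusive* if $f_u(e_u+e_v)>0$ for all $u\ne v$.

Inclusiveness says that when two groups each send enough applicants to fill the school, and nobody else applies, each is entitled to something. The policy is fixed and shared by all schools, and constants may depend on it.

**Definition 3 (Compliance).** An admissible matching is *$\varepsilon$-compliant* if, for all $c$ and $u$,
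$$x_{cu}\ \ge\ \big\lfloor q_c\,\big(f_u(n_c/q_c)-\varepsilon\big)\big\rfloor .$$
It is *compliant* if this holds with $\varepsilon=0$.

**Definition 4 (Robustness).** The *envelope* of $f$ is
$$\hat f_u(\nu)=\min\Big\{\nu_u,\ \sup_{\tau\ge0}f_u(\nu+\tau e_u)\Big\}.$$
A policy is *robust* if, for every $\nu$, some $x\in B(\nu)$ satisfies $x\ge\hat f(\nu)$.

**Theorem 1.** *Fix a policy.*

*(a) If it is robust, a compliant matching always exists and can be found in polynomial time.*

*(b) If it is inclusive and not robust, there is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$ and every sufficiently large constant $\kappa$. Each instance with all capacities at least $\kappa m$ has an $\varepsilon$-compliant matching, and finding one is PPAD-complete. Hardness holds with a common priority order and lists of length at most three.*

**Example 1.** Take no ranked quotas, a rational $\rho\in(0,1]$, and
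$$f_u(\nu)=\frac{\rho\,\nu_u}{\max(1,|\nu|)}.$$
Each group is guaranteed $\rho$ times the school's overall selection ratio. The policy is inclusive and $\hat f_u(\nu)=\min(\nu_u,\rho)$. It is therefore robust exactly when $\rho\le1/k$.

**Example 2.** Take three groups, indexed cyclically, no ranked quotas, and
$$f_u(\nu)=\min\{\nu_u,\ 0.1+0.7\max(0,1-3\nu_{u+1})\}.$$
Here $\hat f=f$. If every $\nu_u\le1/3$, then $|f(\nu)|\le1$. If, say, $\nu_1>1/3$, then $f_3\le0.1$ and
$$f_1+f_2\le0.1+0.7\max(0,1-3\nu_2)+\min(\nu_2,0.8)\le0.9 .$$
So the policy is valid and robust.

Now take $q$ students from each group, with $q$ a multiple of $10$. When only groups $u$ and $u+1$ apply, group $u+1$ is entitled to $0.8q$ seats, so group $u$ receives at most $0.2q$. A substitutable choice function must then choose at most $0.2q$ from each group when all three apply, which is wasteful. Thus no non-wasteful substitutable choice function meets this policy.

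## 6 Algorithm Design for Robust Policies

For a school of capacity $q$ and an integer pool $n$, define
$$g_u(n)=\max_{i\in\{0,\dots,|S|-n_u\}}\big\lfloor q f_u((n+ie_u)/q)\big\rfloor,\qquad \ell_u(n)=\min\{n_u,g_u(n)\}.$$
The function $g_u$ is non-increasing in every coordinate, and $\lfloor qf_u(n/q)\rfloor\le\ell_u(n)\le q\hat f_u(n/q)$. By robustness and integrality, some member of $B_q(n)$ dominates $\ell(n)$.

**Algorithm 1.** Each school records the counts $n$ of all its past proposers and the counts $x$ of the students it holds. While some unassigned student has a listed school to which she has not proposed:

1. She proposes to the best such school. Let $v$ be her group and $n'=n+e_v$.
2. If $x_v<n_v$, set $z=x$. Otherwise, find $z\in B_q(n')$ with $\ell(n')\le z\le x+e_v$.
3. Among the held students and the proposer, the school keeps the top $z_u$ of each group $u$. It sets $(n,x)\leftarrow(n',z)$.

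*Proof of Theorem 1(a).* We maintain three invariants: $x\in B_q(n)$, $x\ge\ell(n)$, and the held students are the top proposers of their groups. For $u\ne v$ we always have $\ell_u(n')\le\ell_u(n)\le x_u$.

**Case $x_v<n_v$.** Lemma 1(1) gives $x\in B_q(n')$. The second invariant gives $x_v\ge g_v(n)\ge g_v(n')\ge\ell_v(n')$.

**Case $x_v=n_v$.** Now $\ell(n')\le x+e_v$. By Lemma 1(1), some $z^0\in B_q(n')$ satisfies $z^0\le x+e_v$. Among the members of $B_q(n')$ that dominate $\ell(n')$, let $z$ be closest to $z^0$ in the $1$-norm.

Suppose $z_u>(x+e_v)_u$ for some $u$. Then $z_u>z^0_u$, so Lemma 1(2) moves one unit out of coordinate $u$ and yields a member of $B_q(n')$ closer to $z^0$. This member still dominates $\ell(n')$, a contradiction. Hence a suitable $z$ exists, and a minimum-cost flow computation with these bounds finds one.

In both cases, a group's count increases only if none of its members has been rejected, so the third invariant is preserved. There are at most $m|S|$ proposals. At termination, the past proposers to a school are exactly its pool, and the invariants give compliance. ∎

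## 7 Hardness for Non-robust Policies

### 7.1 Existence in Large Markets

**Lemma 2.** *Let $f$ be $\Lambda$-Lipschitz in the maximum norm and let $\varepsilon>0$. If all capacities are at least $\Lambda m/\varepsilon$, an $\varepsilon$-compliant matching exists, and finding one is in PPAD.*

*Proof.* Add the lower bounds $f(\nu)$ to the group arcs, and perturb the costs slightly so that ties are broken uniquely. Let $\sigma(\nu)$ be the vector of group flows in the optimum. By validity, this circulation is also optimal in the original network. By the sensitivity theorem, $\sigma$ is Lipschitz.

**Fixed point.** Take cutoffs $p_{cu}\in[0,|S_u|]$. If student $s$ lists $c$ and is ranked $i$-th within her group $u$ at $c$, put
$$\chi_{sc}=\min\{1,\max\{0,p_{cu}-i+1\}\},\qquad a_{sc}=\prod_{c'\text{ above }c\text{ on her list}}(1-\chi_{sc'}),\qquad \pi_{sc}=a_{sc}\chi_{sc}.$$
Her remaining mass $\pi_{s\emptyset}$ is unmatched. Let $\tilde n_{cu}$ and $\tilde x_{cu}$ be the sums of $a_{sc}$ and $\pi_{sc}$ over group $u$, and let $x_c^*=q_c\sigma(\tilde n_c/q_c)$.

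We have $\tilde x_{cu}\le p_{cu}$ and $\tilde n_{cu}-\tilde x_{cu}\le|S_u|-p_{cu}$. Therefore $p\mapsto p+x^*-\tilde x$ maps the box of cutoffs into itself. This map is computable in polynomial time and has a polynomial Lipschitz constant. A point with $\|x^*-\tilde x\|_\infty\le\delta:=1/(4(k+|S|)(m+1))$ thus exists by Brouwer's theorem, and finding one is in PPAD [Etessami and Yannakakis 2010].

**Rounding.** Form one network as follows. Each student receives one unit from an origin and sends $\pi_{sc}$ to the tail of her group's arc at school $c$, where the group arcs now have separate tails. The network of $c$ carries the flow defining $x_c^*$. The return arcs and the unmatched mass lead back to the origin.

Set every $\pi$-value that is at most $\delta$ to zero. The total violation of flow conservation is less than one. Bound each arc by the floor and ceiling of its value. A violated cut condition with integer bounds would be violated by at least one, so Hoffman's circulation theorem gives an integer circulation within these bounds. It defines a matching $\mu$, with counts $n$ and $x$, in which $\pi_{s,\mu(s)}>\delta$ for every $s$.

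**Admissibility.** Suppose $c$ rejects a student $s$ of group $u$. Then $a_{sc}(1-\chi_{sc})\ge\pi_{s,\mu(s)}>\delta$. In particular $\chi_{sc}<1$, so no lower-ranked member of $u$ is assigned to $c$. Also $\tilde n_{cu}-\tilde x_{cu}>\delta$, so $x^*_{cu}<\tilde n_{cu}$.

Hence a group arc that is unsaturated after rounding was unsaturated before. The same holds for the other arcs, whose capacities are integers. Arcs with zero flow keep zero flow. Rounding therefore creates no residual arc, and $x_c\in B_{q_c}(n_c)$.

**Entitlements.** At most $m$ students of each group have a fractional $\chi$-value, so $\|n_c-\tilde n_c\|_\infty\le m$. Therefore $x_{cu}\ge\lfloor x^*_{cu}\rfloor\ge\lfloor q_cf_u(n_c/q_c)-\Lambda m\rfloor$. ∎

### 7.2 Test Schools

**Lemma 3.** *If a policy is not robust, then after renumbering the groups there are an integer $K\le k$, a rational pool $\nu$ with $|\nu|>1$, and rationals $\beta>0$, $\theta_j\ge0$ and $\tau_j>0$ for $j\le K$, such that:*

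1. *every $x\in B(\nu)$ has $x_j\le\theta_j$ for some $j\le K$;*
2. *$\theta_j+2\beta\le\min\{\nu_j,\ f_j(\nu+\tau_je_j)\}$ for all $j\le K$.*

*Proof.* The function $\nu\mapsto\min_{x\in B(\nu)}\max_u(\hat f_u(\nu)-x_u)$ is positive somewhere. It is continuous, by the sensitivity theorem and because $\hat f$ is Lipschitz. So it is at least $4\beta$ at some rational $\nu$, for a rational $\beta>0$. We have $|\nu|>1$, since otherwise $\nu\in B(\nu)$.

Let $1,\dots,K$ be the groups with $\hat f_j(\nu)\ge4\beta$, and choose rational $\theta_j\in[\hat f_j(\nu)-4\beta,\ \hat f_j(\nu)-3\beta]$. This gives (1). The definition of $\hat f$ and the continuity of $f$ give (2). ∎

A *test school* $d$ has capacity $q\ge2/\beta$ and a *core* of $q\nu_u$ students from each group $u$. They list $d$ first and rank above all non-core students. Let $q\xi_{d,u}$ be the number of core students of group $u$ admitted to $d$. Lemma 3 has two consequences.

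- **(T1)** In an admissible matching, if the pool of $d$ is exactly its core, then $\xi_{d,j}\le\theta_j$ for some $j\le K$.
- **(T2)** In an $\varepsilon$-compliant matching with $\varepsilon\le\beta/2$, if the pool is the core plus $q\tau_j$ students of group $j$, then $\xi_{d,j}>\theta_j+\beta$.

For (T2), group $j$ receives more than $q(\theta_j+2\beta-\varepsilon)-1\ge q(\theta_j+\beta)$ seats. Its core comes first and has at least $q(\theta_j+2\beta)$ members.

### 7.3 Computing with Rejections

Assume now that the policy is inclusive. Choose $\gamma>0$, the reciprocal of an integer, with $2\gamma\le f_u(e_u+e_{u'})$ for all $u\ne u'$. Put $\varepsilon_0=\min(\beta/2,\gamma)$. All claims below refer to an arbitrary $\varepsilon_0$-compliant matching. In the common priority order, core students come first, followed by the other students in order of creation.

A *signal of width $w$* is a set of $w$ students of one group, each with a list of length at most one. A member is *released* if she is not assigned to the school on this list. The signal is *on* if all members are released and *off* if none is. It may be neither.

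To *feed* a signal into a school, we append that school to its members' lists, so that exactly the released members join its pool. Each signal is fed into at most one school. A *resident* of a school is a newly created student who lists it first. A school listed by only one group admits its top applicants up to capacity, which gives the first three gadgets below.

**Constants.** Students with empty lists form a signal that is always on. The $w$ residents of a school of capacity $w$ that nobody else lists form a signal that is always off.

**OR.** Feed signals of width $w$ from one group into a school of capacity $w$ with $w$ residents of that group. The residents form a signal that is on if some input is on, and off if all inputs are off.

**AND.** Do the same with capacity $iw$, where $i$ is the number of inputs. The residents are on if all inputs are on, and off if some input is off.

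**Transfer.** Feed a signal of width $w$ from group $u$ into a school of capacity $w$ with $w$ residents of group $u'\ne u$. The output consists of the lowest $\gamma w$ residents. If the input is off, so is the output. If the input is on, the pool is $w(e_u+e_{u'})$, so group $u$ takes at least $\gamma w$ seats and the output is on. To transfer a signal to its own group, we simply keep $\gamma w$ of its members.

**Conveyor.** This gadget turns a narrow signal into many applications. Given a test school $d$ and a signal $H_0$ of width $w$ in group $j$, let $L=q\tau_j/w$. For $i=1,\dots,L$, create a school $h_i$ of capacity $w$ and a batch $H_i$ of $w$ students of group $j$. The batch lists $(h_i,d,h_{i+1})$, with $h_{L+1}$ omitted. Feed $H_0$ into $h_1$.

If $H_0$ is off, induction shows that each batch $H_i$ stays at $h_i$, so none is in the pool of $d$. Suppose instead that $H_0$ is on and $d$ rejects a core student of group $j$. Then $d$ admits no batch member, and each $H_{i-1}$ displaces $H_i$. All $q\tau_j$ batch members are in the pool of $d$.

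An *atom* is a nonconstant affine function of a single variable $\xi_{d,u}$, with rational coefficients. An *expression* is built from atoms by minima and maxima. A signal *represents* an expression $\varphi$ if it is on whenever $\varphi\ge1$ and off whenever $\varphi\le0$. The AND and OR gadgets represent minima and maxima, so it remains to represent atoms.

**Decreasing atoms.** We need a signal that is on if $\xi_{d,u}\le a$ and off if $\xi_{d,u}\ge b$, where $a<b$. If $a<0$, use the constant off. Otherwise, if $b>\nu_u$, use the constant on. In the remaining case, use any set of core students of group $u$ at $d$ whose ranks within that part of the core lie in $(qa,qb]$.

**Increasing atoms.** We need a signal that is on if $\xi_{d,u}\ge b$ and off if $\xi_{d,u}\le a$. The following construction is correct whenever $\sum_{u'}\xi_{d,u'}=1$. Let $\Delta=(b-a)/(2k)$. Consider all vectors $(a_{u'})_{u'\ne u}$ of nonnegative multiples of $\Delta$ with sum at most $1-b+k\Delta$. For each vector, take the AND over $u'\ne u$ of the decreasing atoms in $\xi_{d,u'}$ with thresholds $a_{u'}$ and $a_{u'}+\Delta$. Then take the OR over all vectors, or the constant off if there are none.

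If $\xi_{d,u}\ge b$, rounding the other coordinates up to multiples of $\Delta$ gives a vector whose AND is on. If $\xi_{d,u}\le a$, then for every vector
$$\sum_{u'\ne u}\xi_{d,u'}\ \ge\ 1-b+2k\Delta\ \ge\ \sum_{u'\ne u}(a_{u'}+\Delta),$$
so every AND has an input that is off.

We give all decreasing atoms a common width $W$ and transfer them to group $1$ before combining them. Every expression is then represented by a signal of width $\gamma W$ in group $1$.

### 7.4 The Reduction

An instance of Pure-Circuit has a node set $V$, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two kinds of gates.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [Deligkas et al. 2022, Theorem 2.1].

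For $z\in\mathbb R^V$, define $G_v(z)=\min(1-z_{v'},1-z_{v''})$ if $v$ is the output of a NOR gate with inputs $v',v''$. For the two outputs of a PURIFY gate with input $v'$, let $G$ be $2z_{v'}$ and $2z_{v'}-1$. Suppose that for every $v$,
$$G_v(z)\ge1\ \Rightarrow\ z_v\ge1,\qquad G_v(z)\le0\ \Rightarrow\ z_v\le0. \tag{1}$$
Reading $z_v\ge1$ as $1$, $z_v\le0$ as $0$, and other values as $\bot$ then solves the instance. For PURIFY, note that either $2z_{v'}\ge1$ or $2z_{v'}-1\le0$.

*Proof of Theorem 1(b).* Existence and membership in PPAD follow from Lemma 2. We prove hardness.

**Construction.** Create a test school for every tuple $d=(d_1,\dots,d_K)\in V^K$. For $j=1,\dots,K$ in turn, define
$$
\begin{aligned}
\lambda_{d,j}&=1-(\xi_{d,j}-\theta_j)/\beta,\\
z^j_v&=1-\max_{d:\ d_j=v}\ \min\{\lambda_{d,j},\ 1-3y^1_{d_1},\ \dots,\ 1-3y^{j-1}_{d_{j-1}}\},\\
y^j_v&=G_v(z^j),\\
\varphi_{d,j}&=\min\{3y^j_{d_j}-2,\ 2-3y^1_{d_1},\ \dots,\ 2-3y^{j-1}_{d_{j-1}}\}.
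\end{aligned}
$$
Push the affine maps down to the atoms, exchanging minima and maxima under negative slopes. Each $\varphi_{d,j}$ becomes an expression of size $|V|^{O(K^2)}$. The recursion has bounded depth, so the coefficients of the atoms come from a finite set that depends only on the policy.

For each $d$ and $j$, build a signal representing $\varphi_{d,j}$ and transfer it to group $j$. It has width $w=\gamma^2W$. Also take a *guard*, a signal of $w$ core students of group $j$ at $d$ with ranks in $(q(\theta_j+\beta),\,q(\theta_j+2\beta)]$. The AND of these two signals is the input of a conveyor for $d$, which we call conveyor $(d,j)$.

**Size.** Let $N$ be the total number of decreasing atoms and guards, which is polynomial in $|V|$. Every rank interval used has length at least $\zeta q$ for a constant $\zeta>0$. Take $W=q/M$, where $M\ge N/\zeta$ is a polynomially bounded multiple of the denominators of the $\tau_j$. The signals drawn from the cores can then be chosen greedily to be disjoint.

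Each conveyor has length $M\tau_j/\gamma^2$, so the number $m$ of schools is polynomial and independent of $q$. Choose a polynomially bounded $q\ge2/\beta$ that makes all counts integral and gives $w\ge\kappa m$. All capacities are at least $w$, and all lists have length at most three.

Fix an $\varepsilon$-compliant matching. It is also $\varepsilon_0$-compliant.

**Test schools admit only core students.** If the guard of conveyor $(d,j)$ is off, its batches are not in the pool of $d$. If the guard is not off, $d$ rejects a core student of group $j$, and hence admits no batch member. Since $|\nu|>1$, non-wastefulness gives $\sum_u\xi_{d,u}=1$. All signals therefore represent their expressions.

**The first implication of (1) holds for every $z^j$.** Suppose $y^j_v\ge1$ but $z^j_v<1$. Then some $d$ with $d_j=v$ has $\lambda_{d,j}>0$ and $y^i_{d_i}<1/3$ for all $i<j$. Consequently:

- $\varphi_{d,j}\ge1$;
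- $\varphi_{d,i}\le3y^i_{d_i}-2<0$ for $i<j$;
- $\varphi_{d,i}\le2-3y^j_{d_j}<0$ for $i>j$.

Moreover, $\lambda_{d,j}>0$ means $\xi_{d,j}<\theta_j+\beta$, so the guard of conveyor $(d,j)$ is on. The input of that conveyor is thus on, and the inputs of the other conveyors for $d$ are off. The pool of $d$ is its core plus $q\tau_j$ students of group $j$. By (T2), $\xi_{d,j}>\theta_j+\beta$, a contradiction.

**The second implication of (1) holds for some $z^j$.** Otherwise, for each $j\le K$ there is a node $d_j$ with $y^j_{d_j}\le0$ and $z^j_{d_j}>0$. Consider the test school $d=(d_1,\dots,d_K)$. Every $\varphi_{d,j}$ is negative, so the pool of $d$ is exactly its core. By (T1), $\lambda_{d,j}\ge1$ for some $j$. Also $1-3y^i_{d_i}\ge1$ for all $i$. The definition of $z^j$ now gives $z^j_{d_j}\le0$, a contradiction.

One of $z^1,\dots,z^K$ therefore satisfies (1), and all of them can be computed from the matching in polynomial time. ∎

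## 8 Strategyproofness

A randomized mechanism is *strategyproof* if, for every student, the lottery from reporting truthfully stochastically dominates the lottery from any other report. If two lists begin with the same set of schools, the probability of receiving a school in that set must then be the same under both reports. A deterministic mechanism is *group strategyproof* if no coalition can misreport so that all its members strictly gain.

**Theorem 2.** *If a policy is not robust, there are $\varepsilon>0$ and $m$ with the following property. There are markets with $m$ schools, a common priority order and arbitrarily large minimum capacity, in which every strategyproof mechanism that always returns admissible matchings fails to be $\varepsilon$-compliant with probability at least $1/k$ at some profile. Lists of length at most three suffice.*

*Proof.* Let $\varepsilon=\beta/2$, and fix a positive $\beta'\le\beta$ such that every $\tau_j/\beta'$ is an integer. Use one test school $d$ and put $w=\beta'q$. For each $j\le K$, attach a conveyor whose input consists of the core students of group $j$ with ranks $q\theta_j+1,\dots,q\theta_j+w$. The number of schools does not depend on $q$. A member of batch $H_i$ will report one of
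$$R^0=(h_i,h_{i+1}),\qquad R^1=(h_i,d,h_{i+1}),\qquad R^2=(d,h_i,h_{i+1}).$$

Initially all batch members report $R^0$, so the pool of $d$ is its core. By (T1), there is a $j$ for which $\xi_{d,j}\le\theta_j$ with probability at least $1/k$. From now on we change only reports in conveyor $j$. Let $Z$ be the number of its input students rejected by $d$. Initially $\Pr[Z=w]\ge1/k$.

Consider any profile of these reports and any admissible matching. If $Z=0$, induction on $i$ shows that each member of $H_i$ is assigned to $h_i$, or to $d$ if she reports $R^2$. If $Z\ge1$, no batch member is admitted to $d$, and induction shows that exactly the lowest $Z$ members of $H_i$ lose $h_i$. Hence the $p$-th lowest member of $H_i$ satisfies two properties:

- she receives neither $h_i$ nor $d$ exactly when $Z\ge p$;
- she never receives $d$ when reporting $R^0$ or $R^1$.

Reports $R^0$ and $R^1$ have the same first school, and $R^1$ and $R^2$ have the same set of first two schools. By strategyproofness, switching her report from $R^0$ to $R^1$ and then to $R^2$ preserves $\Pr[Z\ge p]$.

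Switch the students one at a time: first all those with $p=w$, then all those with $p=w-1$, and so on. Since $\Pr[Z\ge p-1]\ge\Pr[Z\ge p]$, at the end $\Pr[Z\ge1]\ge1/k$. All $q\tau_j$ batch members now list $d$ first and belong to its pool. But $Z\ge1$ implies $\xi_{d,j}<\theta_j+\beta$, which by (T2) rules out $\varepsilon$-compliance. ∎

The converse holds for a natural subclass. Call a policy *aggregative* if it has no ranked quotas and $f_u(\nu)=F_u(\nu_u,|\nu|-\nu_u)$, where $F_u$ is $1$-Lipschitz in its second argument. That is, one more rival applicant costs a group at most one seat of entitlement. For $z\in[0,1]$, define
$$\Gamma_u(z)=\sup_{a\ge0}F_u(a,1-z),\qquad r_u=\min\{z:\Gamma_u(z)\le z\}.$$
The function $\Gamma_u$ is non-decreasing, $1$-Lipschitz and at most $1$. So $r_u$ exists, and $\Gamma_u(z)\le z$ for all $z\ge r_u$.

**Theorem 3.** *An aggregative policy is robust if and only if $\sum_ur_u\le1$. In that case, deferred acceptance with $\lfloor q_cr_u\rfloor$ seats of each school $c$ reserved for each group $u$ is compliant and group strategyproof.*

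*Proof.* Suppose $\sum_ur_u\le1$. Deferred acceptance with these soft reserves is group strategyproof and admissible, and a group with a rejected member fills its reserve [Ehlers et al. 2014]. A group with no rejected member clearly receives its entitlement.

For any other group $u$, let $z=x_u/q$. The school is full, so the other groups have at least $q(1-z)$ applicants. Hence $f_u(n/q)\le\Gamma_u(z)\le\max(z,r_u)$, and $\lfloor qf_u(n/q)\rfloor\le x_u$. The mechanism is compliant, so the policy is robust by Theorem 2.

Suppose $\sum_ur_u>1$, and put $z_u=r_u/\sum_vr_v$. Whenever $z_u>0$ we have $z_u<r_u$, so some $a_u$ satisfies $a_u\ge F_u(a_u,1-z_u)>z_u$. By continuity, $\nu=(1+\delta)z$ satisfies $\hat f(\nu)=\nu$ for small $\delta>0$. Since $|\nu|>1$, the policy is not robust. ∎

**Example 3.** Weaken Example 1 so that no group's claim counts more applicants than there are seats:
$$F_u(a,b)=\frac{\rho\min(a,1)}{\max(1,a+b)}.$$
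Then $\Gamma_u(z)=\rho/(2-z)$, so the policy is robust exactly when $\rho\le(2k-1)/k^2$. For two groups the threshold is $3/4$. Even this weakened form of a four-fifths guarantee falls on the hard side.

## 9 Balanced Representation across Schools

The max-min selection ratio of school $c$ is
$$\alpha_c=\max_{y\in B_{q_c}(n_c)}\ \min_{u:\ n_{cu}>0}\ y_u/n_{cu},$$
with $\alpha_c=1$ for an empty pool.

**Definition 5 (Approximate Balance).** An admissible matching is *$\rho$-balanced up to $\varepsilon$* if $x_{cu}\ge\lfloor\rho\alpha_cn_{cu}-\varepsilon q_c\rfloor$ for all $c$ and $u$. It is *$\rho$-balanced* if this holds with $\varepsilon=0$.

For $\rho=1$ and $\varepsilon=0$, these lower bounds form the crucial vector of Sun and Yokoo. Their choice function selects greedily by priority among the maximally diverse classes that attain the max-min ratio. Let *sequential GDA* be deferred acceptance in which students propose one at a time, and a school applies this choice function to the students it holds together with the new proposer.

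**Theorem 4.**

*(a) For arbitrary ranked quotas, sequential GDA runs in polynomial time, is group strategyproof, and returns a $1/k$-balanced matching.*

*(b) For every rational $\rho\in(1/k,1]$, there are $\varepsilon>0$ and $\kappa$ such that the following holds for instances with no ranked quotas and all capacities at least $\kappa m$. A matching that is $\rho$-balanced up to $\varepsilon$ always exists, finding one is PPAD-complete, and no strategyproof mechanism always returns one. Both negative statements hold with a common priority order and lists of length at most three.*

*Proof.* For (a), define an auxiliary choice function $Ch^*$. Among the non-wasteful, maximally diverse classes, it minimizes $\sum_ux_u^2$. It breaks ties by maximizing $\sum_s2^{-\mathrm{rank}(s)}$ over the admitted students, where $\mathrm{rank}(s)$ is the position of $s$ in the priority order. This determines a unique class and respects priorities within groups.

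**Substitutability.** The function $Ch^*$ solves a minimum-cost circulation problem with lexicographic costs. Replace each group arc by unit arcs from the source, one for each student, followed by parallel unit arcs with secondary costs $1,3,5,\dots$. Put the priority costs on the student arcs at a third level.

As in Lemma 1(1), adding a student $s$ changes the optimum by at most one simple cycle, which passes through her arc. Thus $Ch^*(X\cup\{s\})\subseteq Ch^*(X)\cup\{s\}$. It follows that $Ch^*$ is substitutable and that $Ch^*(Ch^*(X)\cup\{s\})=Ch^*(X\cup\{s\})$. Being non-wasteful, it satisfies the law of aggregate demand. Deferred acceptance with $Ch^*$ is therefore group strategyproof [Hatfield and Kojima 2009], and each school ends with the choice of $Ch^*$ from its whole pool.

**Equivalence.** Sequential GDA only ever chooses from at most $q+1$ students. From $q+1$ students with counts $n$, rejecting a member of group $u$ gives minimum selection ratio $1-1/n_u$ and lowers $\sum_vn_v^2$ by $2n_u-1$. So among the students whose removal preserves maximal diversity, both choice functions restrict attention to those in the largest groups. Both then reject the one with the lowest priority. Sequential GDA is thus deferred acceptance with $Ch^*$, and each step takes polynomial time.

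**Balance.** Let $n$ and $x$ be the final counts at a school, and let $y\in B_q(n)$ attain $\alpha$. Fix a group $u$ with $x_u<y_u$. In the decomposition of Lemma 1(2), there are $y_u-x_u$ terms of the form $e_u-e_v$. For each such $v$, minimality of the sum of squares gives $x_v\le x_u+1$. Each $v$ occurs in at most $x_v-y_v\le x_u+1$ terms. Therefore
$$y_u-x_u\le(k-1)(x_u+1),$$
and so $x_u\ge\lfloor y_u/k\rfloor\ge\lfloor\alpha n_u/k\rfloor$. This bound is immediate when $x_u\ge y_u$.

For (b), take the policy $f$ of Example 1, which is inclusive and not robust. A school with $|n|\le q$ admits its entire pool. If $|n|>q\ge k$, then
$$(q-k)/|n|\ \le\ \alpha\ \le\ q/|n|.$$
The lower bound follows by giving each group $\lceil(q-k)n_u/|n|\rceil$ seats and filling the rest arbitrarily. Hence $|\rho\alpha n_u-qf_u(n/q)|\le k$.

When all capacities are at least $2k/\varepsilon$, every $\varepsilon/2$-compliant matching is therefore $\rho$-balanced up to $\varepsilon$, and every matching that is $\rho$-balanced up to $\varepsilon$ is $2\varepsilon$-compliant. Take $\varepsilon=\varepsilon_0/2$ and $\kappa$ large. Existence and membership follow from Lemma 2, hardness from Theorem 1(b), and the incentive statement from Theorem 2. ∎

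## 10 Conclusion

For inclusive policies, one condition on a single school separates the guarantees that a market can meet in polynomial time from those that are PPAD-complete to approximate. For balanced representation, the limits imposed by computation and by incentives coincide at $1/k$, and the Sun–Yokoo choice function attains this limit when it processes proposals one at a time.

Two questions remain. We have not determined which robust policies admit strategyproof mechanisms beyond the cases in Theorems 3 and 4. We also do not have a full classification for entitlements that violate population monotonicity.
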